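# The Critical Moment of the Girsanov Weight in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many convergence proofs for diffusion models compare the exact and discretized reverse processes through their likelihood ratio, the Girsanov weight. Benton et al. (2024) showed that $\tilde O(d)$ steps make the mean of its logarithm small, with no smoothness assumption on the data. We ask which moments of the weight itself are finite. For the DDPM sampler with exact scores, we compute the worst-case critical order exactly, on every time grid. If each step removes at most a fraction $\kappa$ of the noise-to-signal ratio, then all moments up to order $2/(1+\sqrt\kappa)$ are finite for every data distribution, and this order cannot be increased. We then extend the $d$-linear path-space bound of Benton et al. to Rényi divergence of every order below two, and show that it fails above two. A score-free modification of the sampler restores it at all orders.

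## 1 Introduction

A diffusion model generates samples by simulating the time reversal of a noising process (Ho et al., 2020; Song et al., 2021). Let $Q$ be the path law of the exact reversal and $P$ that of its discretization. The density $\mathcal W=\mathrm dQ/\mathrm dP$ underlies the Girsanov approach to convergence (Chen et al., 2023). It is also the importance weight used to remove the bias of a diffusion sampler when the target density is known (Zhang & Chen, 2022; Vargas et al., 2023).

Benton et al. (2024, Lemma 8) bounded $\mathbb E_Q[\log\mathcal W]$ by a quantity linear in the dimension $d$. Their proof uses an identity for the expected posterior covariance, and they attribute the sharp dimension dependence to controlling the drift only in expectation. Such control says little about the tails of $\mathcal W$, which govern the accuracy of importance sampling and rejection sampling.

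In this work, we determine those tails in the worst case. They are polynomial, with an index that we compute exactly and that is close to two on fine grids spanning a wide range of noise levels. Below order two the $d$-linear bound holds in Rényi divergence, for arbitrary data. At order two, even finiteness requires a number of steps that is polynomial, rather than logarithmic, in the range of noise levels.

Our main tool is Lemma 1, which tracks an exponential moment of the posterior in place of its covariance. It reduces the problem to a scalar recursion, and we construct data showing that this reduction loses nothing.

### 1.1 Diffusion Models

We follow the setting of Benton et al. Let $q_t$ be the marginals of $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$, with $X_0\sim p_{\rm data}$ on $\mathbb R^d$. The reversal $Y_t=X_{T-t}$ solves

$$\mathrm dY_t=\{Y_t+2\nabla\log q_{T-t}(Y_t)\}\,\mathrm dt+\sqrt2\,\mathrm dB'_t,\qquad Y_0\sim q_T. \tag{1}$$

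Fix times $0=t_0<\dots<t_N=T-\delta$ with $\delta>0$. On each step, the *exponential integrator* holds an estimate of the score fixed. The *DDPM sampler* holds the corresponding estimate of the posterior mean of $X_0$ fixed, which gives the update of Ho et al. (2020) with the smaller of their two variances. As in Lemma 8 of Benton et al., both samplers start from $q_T$. Initialization from the standard Gaussian $\pi_d$ is treated in Corollary 2.

### 1.2 Stochastic Localization

Put $s=1/(e^{2(T-t)}-1)$ and $U_s=\sqrt{s(1+s)}\,Y_t$. Then $U$ has the law of the localization process $U_s=s\xi+W_s$, where $\xi\sim p_{\rm data}$ and $W$ is an independent Brownian motion (Eldan, 2013; Montanari, 2023). Write $s_0<\dots<s_N$ for the transformed grid, and set

$$h_k=s_{k+1}-s_k,\qquad \kappa=\max_k\frac{h_k}{s_{k+1}},\qquad r=\frac{s_N}{s_0}=\frac{e^{2T}-1}{e^{2\delta}-1},\qquad L=1+\log r .$$

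Note that $\sum_k h_k/s_{k+1}\le\log r$. The geometric grid $s_k=s_0r^{k/N}$ has $\kappa\le L/N$. Since $\mathrm d\log s/\mathrm dt\le 2+1/(T-t)$, the step size condition of Benton et al. with parameter $\kappa_0$ implies $\kappa\le3\kappa_0$.

Let $(\mathcal F_s)$ be the natural filtration of $U$ on $[s_0,s_N]$ and let $y_s=U_s/s$. The law of $\xi$ given $\mathcal F_s$ is

$$\mu_s(\mathrm dx)\propto e^{x\cdot U_s-s|x|^2/2}\,p_{\rm data}(\mathrm dx),$$

with mean $a_s$ and covariance $A_s$. These need no moment assumption, because $\xi-y_s$ is Gaussian. We abbreviate the subscript $s_k$ to $k$. Under $Q$ we have $\mathrm dU_s=a_s\,\mathrm ds+\mathrm dW'_s$ for an $(\mathcal F_s)$-Brownian motion $W'$.

The change of variables turns a drift $Y+2S$ in (1) into the drift $y_s+S/\sqrt{s(1+s)}$ for $U$. A score estimate therefore defines an estimate $\hat a_k$ of $a_k$, and on $[s_k,s_{k+1})$ the two samplers have drifts

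$$b_s^{\rm DDPM}=\hat a_k,\qquad b_s^{\rm EI}=y_s+\omega_s(\hat a_k-y_k),\qquad \omega_s=\sqrt{\frac{s_k(1+s_k)}{s(1+s)}}\in[1-\kappa,1]. \tag{2}$$

We write $\hat P$ for the path law of either sampler, and $P$ for DDPM with exact scores. All these drifts are bounded along each continuous path, so the laws are equivalent, with the usual Girsanov densities (Liptser & Shiryaev, 1977, Chapter 7). Throughout, $\alpha>1$ and $\lambda=\alpha-1$. The Rényi divergence is

$$D_\alpha(Q\|P)=\lambda^{-1}\log\mathbb E_P[\mathcal W^\alpha]=\lambda^{-1}\log\mathbb E_Q[\mathcal W^\lambda],\qquad \mathcal W=\mathrm dQ/\mathrm dP .$$

It is nondecreasing in $\alpha$ and dominates the KL divergence.

Let $\mathcal W_k$ be the density on $\mathcal F_k$, so $\mathcal W_0=1$ and $\mathcal W_N=\mathcal W$. Let $\zeta_k=U_{k+1}-U_k-h_ka_k$, which under $P$ is $\mathcal N(0,h_kI)$ and independent of $\mathcal F_k$. Under $Q$, given $\mathcal F_k$, the next step is a Brownian motion with a constant drift drawn from $\mu_k$. The Cameron–Martin formula and Bayes' rule give

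$$\frac{\mathcal W_{k+1}}{\mathcal W_k}\,\mu_{k+1}(\mathrm dx)=\exp\Big\{(x-a_k)\cdot\zeta_k-\frac{h_k}2|x-a_k|^2\Big\}\,\mu_k(\mathrm dx). \tag{3}$$

For $\tau\ge0$ and $v\in\mathbb R^d$, define

$$G_k(\tau,v)=\log\int e^{\tau|x-v|^2/2}\,\mu_k(\mathrm dx)\in[0,\infty].$$

**Lemma 1.** *Let $k<N$, $\nu>0$, $v\in\mathbb R^d$ and $z=v-a_k$.*

*(a) If $\tau\ge\nu$, then $G_k(\nu,v)+\frac{\tau-\nu}{2}|z|^2\le G_k(\tau,v)$.*

*(b) If $v'=a_k+(\nu z+\zeta_k)/(\nu+h_k)$, then*

$$\log\frac{\mathcal W_{k+1}}{\mathcal W_k}+G_{k+1}(\nu+h_k,v')=G_k(\nu,v)+\frac{|\nu z+\zeta_k|^2}{2(\nu+h_k)}-\frac{\nu|z|^2}{2}.$$

*Proof.* Jensen's inequality gives both $G_k(\nu,v)\le(\nu/\tau)G_k(\tau,v)$ and $\tau|z|^2/2\le G_k(\tau,v)$. Adding $1-\nu/\tau$ times the second to the first proves (a). For (b), expanding squares shows that

$$\tfrac{\nu+h_k}2|x-v'|^2+(x-a_k)\cdot\zeta_k-\tfrac{h_k}2|x-a_k|^2=\tfrac\nu2|x-v|^2+\tfrac{|\nu z+\zeta_k|^2}{2(\nu+h_k)}-\tfrac\nu2|z|^2 .$$

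Exponentiate, integrate against $\mu_k$ and use (3). ∎

Thus each step raises the parameter of $G$ by $h_k$, and lowering it again pays for the distance between $v$ and the posterior mean. We will see that the $\alpha$-th moment requires a payment of slightly more than $(\alpha-1)h_k$ per step. This is why the threshold is near two.

### 1.3 Related Work

**Convergence of diffusion models.** Reeves & Pfister (2025) and Wainwright (2026) refine the path-space KL bound for DDPM. Faster rates are known for the output law: $\tilde O(d/\varepsilon)$ steps in total variation (Li & Yan, 2025) and in KL divergence (Jain & Zhang, 2025). Corrected samplers achieve polylogarithmic dependence on $1/\varepsilon$ (Chen et al., 2026a), and $\tilde O(\sqrt d)$ queries in Hellinger distance (Chen et al., 2026b). Bounds in these metrics do not control any moment of a likelihood ratio above the first.

**Rényi divergence and importance weights.** Rényi bounds for Langevin discretizations are known under smoothness assumptions (Ganesh & Talwar, 2020; Chewi et al., 2022). Liu et al. (2026) give Rényi counterparts of the diffusion model bounds for Lipschitz scores. Chen et al. (2026a, Appendix E.1) prove a one-step coverage estimate for the DDPM kernel, and Zhang et al. (2025) tune samplers by numerically minimizing the second moment of the weight. To our knowledge, neither the critical order nor a path-space Rényi bound for arbitrary data was known. Table 1 summarizes our results.

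**Techniques.** Gao & Jiao (2026) use posterior exponential moments to study analyticity of the score. Our one-dimensional example resembles the standard counterexample to follow-the-leader (Shalev-Shwartz, 2012). Our high-dimensional example uses one new direction per step, as in Nemirovski & Yudin (1983). Random codebooks, which we use for Theorem 3, appear as hard instances in Xun & Price (2026), Chen et al. (2026b) and Gao & Jiao (2026). Theorem 4 uses the defensive mixtures of Hesterberg (1995).

| Path-space guarantee | Number of steps | Result |
|---|---|---|
| $\mathrm{KL}\le\varepsilon^2$ | $O(dL^2/\varepsilon^2)$ | Benton et al. (2024) |
| $D_\alpha\le\varepsilon^2$, $1<\alpha<2$ | $O\big(dL^2(\varepsilon^{-2}+(2-\alpha)^{-2})\big)$ | Theorem 2 |
| $D_2<\infty$ in all dimensions (DDPM) | $\Theta(r^2)$ | Corollary 1 |
| $D_\alpha<\infty$, $\alpha\ge2+\frac1{r-1}$ (DDPM) | no number suffices | Proposition 1 |
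| $D_\alpha\le\varepsilon^2$, $\alpha\ge2$ (modified sampler) | $O\big(dL^2(\alpha\varepsilon^{-2}+\alpha^4)\big)$ | Theorem 4 |

*Table 1: Worst-case step counts with exact scores, for $r\ge2$. For large $T$ and small $\delta$, $r\approx e^{2T}/(2\delta)$.*

## 2 Main Results

We write $f\lesssim g$ if $f\le Cg$. The symbols $c$ and $C$ denote positive universal constants, which may change between occurrences. We call a distribution *standardized* if it has mean zero, identity covariance and finite moments of all orders.

Given the grid and $\alpha$, set $\tau_N=0$ and define backwards

$$\nu_k=\max\{\tau_{k+1}-h_k,\ 2\lambda h_k\},\qquad \tau_k=\frac{\nu_k^2}{\nu_k-\lambda h_k}. \tag{4}$$

Equivalently, $\tau_k$ is the minimum of $\nu^2/(\nu-\lambda h_k)$ over $\nu>\lambda h_k$ with $\nu\ge\tau_{k+1}-h_k$. It follows that $\alpha\tau_0$ increases continuously from $0$ to $\infty$ as $\alpha$ ranges over $(1,\infty)$. Let $\alpha_*$ be the unique order at which $\alpha\tau_0=s_0$.

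**Theorem 1.** *Fix any grid.*

*(a) If $\alpha<\alpha_*$, then for every $d$ and every $p_{\rm data}$,*

$$\mathbb E_P[\mathcal W^\alpha]\le\Big(1-\frac{\alpha\tau_0}{s_0}\Big)^{-d/2}\ \prod_{k=0}^{N-1}\Big(\frac{\nu_k+h_k}{\nu_k-\lambda h_k}\Big)^{d/2}<\infty. \tag{5}$$

*(b) If $\alpha>\alpha_*$ and $d\ge N$, then $\mathbb E_P[\mathcal W^\alpha]=\infty$ for some standardized $p_{\rm data}$.*

The recursion has the following explicit consequences, proved in Appendix A.

**Corollary 1.** *(a) Every grid has $\alpha_*\ge2/(1+\sqrt\kappa)$, and the moment of order $2/(1+\sqrt\kappa)$ is always finite. If $3/2\le\alpha\le2/(1+\sqrt\kappa)$, then*

$$\log\mathbb E_P[\mathcal W^\alpha]\le\frac{4dL}{2-\alpha}. \tag{6}$$

*(b) For fixed $\kappa$ and $s_k=s_0(1-\kappa)^{-k}$, we have $\alpha_*\to2/(1+\sqrt\kappa)$ as $N\to\infty$.*

*(c) We have $\alpha_*>2$ if $64\sum_kh_k^2<s_0^2$, and $\alpha_*<2$ if $8\sum_kh_k^2>s_0^2$. Hence, for $r\ge2$, the least number of steps that guarantees finite variance in all dimensions is $\Theta(r^2)$.*

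The barrier at two does not depend on high dimension.

**Proposition 1.** *Suppose that $\alpha=2$ and $N<2(r-1)$, or that $\alpha\ge2+1/(r-1)$ and $N$ is arbitrary. Then for every such grid and every $d\ge1$, some standardized $p_{\rm data}$ has $\mathbb E_P[\mathcal W^\alpha]=\infty$.*

We next show that below two the divergence is small as well as finite. This result covers both samplers and estimated scores. Let $\|X\|_{\psi_1}=\inf\{u>0:\mathbb E_Q[e^{|X|/u}]\le2\}$.

**Assumption 1.** The score estimate satisfies $\big\|\sum_kh_k|\hat a_k-a_k|^2\big\|_{\psi_1}\le\varepsilon_{\rm score}^2$.

For $\kappa\le1/2$ this is, up to constants, the score assumption of Benton et al. with the mean replaced by the $\psi_1$ norm. Some strengthening is unavoidable: by the argument for (12) below, a finite Rényi divergence forces the squared drift error to have an exponential moment. We write

$$\eta=\varepsilon_{\rm score}^2+\kappa dL .$$

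**Theorem 2.** *Let $\hat P$ be either sampler in (2). Suppose that Assumption 1 holds, that $\alpha\in(1,3]$, and that $\eta\le c(2-\alpha)^2$.*

*(a) If $\alpha<2$, then for every $p_{\rm data}$,*

$$D_\alpha(Q\|\hat P)\lesssim\varepsilon_{\rm score}^2+\kappa dL .$$

*(b) If $\alpha>2$, $r\ge1+2/(\alpha-2)$, and $p_{\rm data}$ is given by Proposition 1 at order $(2+\alpha)/2$, then $D_\alpha(Q\|\hat P)=\infty$.*

The constant in (a) does not depend on $\alpha$, and the rate is the one Benton et al. obtain in KL divergence. For light-tailed data we can also start from $\pi_d$ (Appendix B).

**Corollary 2.** *Let $1<\alpha<2$, $\delta<1$ and $0<\varepsilon\le c(2-\alpha)$. Suppose that $\||\xi|^2\|_{\psi_1}\le M$. Take $T=\frac12\log\frac{d+M}{\varepsilon^3}$ and the geometric grid with $N=\lceil dL^2/\varepsilon^2\rceil$. If Assumption 1 holds with $\varepsilon_{\rm score}\le\varepsilon$, then the output law $p_{t_N}$ of either sampler started from $\pi_d$ satisfies $D_\alpha(q_\delta\|p_{t_N})\lesssim\varepsilon^2$.*

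The KL bound needs no condition linking $\kappa$ to $d$. At every order above one, such a condition is necessary (Appendix C).

**Theorem 3.** *For every $d$ and every grid with $s_0\le1$ and $\kappa\le1/2$, there is a $p_{\rm data}$ with finite second moments such that, for all $\alpha>1$,*

$$D_\alpha(Q\|P)\ge c\,d\log(s_N/2)-\frac{C\alpha}{\alpha-1}\,N\log(2dNL).$$

So while the KL divergence on a geometric grid is $O(dL^2/N)$, the worst-case Rényi divergence remains at least of order $d\log(1/\delta)$ until $N$ is nearly linear in $d$.

Finally, the threshold can be removed without further score evaluations. Let $P^\circ$ be the law of the process that starts from the exact law of $U_0$, draws $\xi'\sim\mathcal N(y_0,4\lambda s_0^{-1}I)$, and then moves as a Brownian motion with drift $\xi'$. The following is proved in Appendix D.

**Theorem 4.** *Suppose that Assumption 1 holds, that $\alpha\ge2$, and that $\alpha^4\eta\le c$. Then for every $p_{\rm data}$,*

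$$D_\alpha\big(Q\,\|\,(1-\kappa)\hat P+\kappa P^\circ\big)\lesssim\alpha\eta .$$

## 3 Proof of Theorem 1

The proof has three steps.

**Step 1:** We iterate Lemma 1 to bound the moment (Lemma 2).

**Step 2:** We reduce the construction of data with an infinite moment to a problem about finitely many points (Lemma 3). This also gives Proposition 1.

**Step 3:** We solve that problem using the sequences in (4).

### 3.1 Bounding the Moments of the Weight

**Lemma 2.** *The bound (5) holds for any numbers with $\tau_N\ge0$, $\alpha\tau_0<s_0$ and*

$$\nu_k>\lambda h_k,\qquad \tau_{k+1}\le\nu_k+h_k,\qquad \tau_k\ge\frac{\nu_k^2}{\nu_k-\lambda h_k}\qquad(0\le k<N). \tag{7}$$

*Proof.* Let $\Pi_k$ be the product in (5) restricted to indices at least $k$. We prove by backward induction that, for every value of $U_k$ and every $v$,

$$\mathbb E_P\big[(\mathcal W_N/\mathcal W_k)^\alpha\mid U_k\big]\le\Pi_k\,e^{\alpha G_k(\tau_k,v)}. \tag{8}$$

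For $k=N$ this holds because $G_N\ge0$. For $k<N$, put $z=v-a_k$ and take $v'$ from Lemma 1(b) with $\nu=\nu_k$. Apply (8) at $k+1$ with this $v'$, and increase $\tau_{k+1}$ to $\nu_k+h_k$. By Lemma 1(b), the left side of (8) is at most

$$\Pi_{k+1}\exp\Big\{\alpha G_k(\nu_k,v)-\frac{\alpha\nu_k|z|^2}2\Big\}\ \mathbb E\exp\Big\{\frac{\alpha|\nu_kz+\zeta_k|^2}{2(\nu_k+h_k)}\Big\}.$$

The Gaussian expectation equals

$$\Big(\frac{\nu_k+h_k}{\nu_k-\lambda h_k}\Big)^{d/2}\exp\Big\{\frac{\alpha\nu_k^2|z|^2}{2(\nu_k-\lambda h_k)}\Big\}.$$

By (7), the whole expression is at most $\Pi_k\exp\{\alpha[G_k(\nu_k,v)+\frac{\tau_k-\nu_k}2|z|^2]\}$. Lemma 1(a) now gives (8).

Take $k=0$ and $v=y_0$. Since $U_0$ has its exact law and $\xi-y_0\sim\mathcal N(0,I/s_0)$, Jensen's inequality gives

$$\mathbb E\big[e^{\alpha G_0(\tau_0,y_0)}\big]\le\mathbb E\big[e^{\alpha\tau_0|\xi-y_0|^2/2}\big]=(1-\alpha\tau_0/s_0)^{-d/2}. \tag{9}$$

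This proves (5). ∎

The sequences in (4) satisfy (7), so Theorem 1(a) follows.

### 3.2 Reducing the Lower Bound to a Finite Configuration

Let $1\le n\le N$. A *configuration* consists of atoms $x_0,\dots,x_n$, a starting point $\bar y_0$ and velocities $g_0,\dots,g_{n-1}$, all in $\mathbb R^d$. It defines a path $u_k=s_0\bar y_0+\sum_{i<k}h_ig_i$. We require that, for each $k<n$, the atom $x_k$ is a nearest point of $\mathcal X=\{x_0,\dots,x_n\}$ to $\bar y_k=u_k/s_k$. Define

$$I_P=s_0|\bar y_0-x_0|^2+\sum_{k<n}h_k|g_k-x_k|^2,\qquad I_Q=s_0|\bar y_0-x_n|^2+\sum_{k<n}h_k|g_k-x_n|^2 .$$

**Lemma 3.** *If a configuration has $J:=\lambda I_P-\alpha I_Q>0$, then $\mathbb E_P[\mathcal W^\alpha]=\infty$ for some standardized $p_{\rm data}$ on $\mathbb R^d$.*

*Proof.* For each $k<n$, move $\bar y_k$ slightly towards $x_k$, and recompute the velocities. This makes $x_k$ the unique nearest point and keeps $J>0$.

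Translating all $x_k$, $\bar y_k$ and $g_k$ by a common vector changes neither property. We may therefore assume that all $x_k$ and $\bar y_k$ lie in a ball with centre $w\ne0$ and radius $|w|/10$. Then the origin and all points of $4^j\mathcal X$, for integers $j\ne0$, are at distance at least $|w|/2$ from every $\bar y_k$.

Let $p_{\rm data}$ give mass $\exp(-4^m)$ to each point of $4^m\mathcal X$, for every $m\ge m_0$. For large $m_0$ these atoms have arbitrarily small total mass and second moment. The remaining mass can then be placed on a bounded set so that $p_{\rm data}$ is standardized.

Let $\Delta=4^m\to\infty$, and let $(U_k)_{k\le n}$ range over the unit ball around $(\Delta u_k)_{k\le n}$. The following estimates are uniform on this ball. For $k<n$, the atom $\Delta x_k$ has mass $e^{-\Delta}$, and every other support point is farther from $U_k/s_k$ by at least a fixed multiple of $\Delta$. Hence $a_k=\Delta x_k+o(1)$, and the density of $U_0$ is $\exp\{-\Delta^2s_0|\bar y_0-x_0|^2/2+o(\Delta^2)\}$.

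The joint densities $f_P$ and $f_Q$ of $(U_k)_{k\le n}$ therefore satisfy

$$f_P=e^{-\Delta^2I_P/2+o(\Delta^2)},\qquad f_Q\ge e^{-\Delta^2I_Q/2-o(\Delta^2)},$$

where the second bound keeps only the event $\xi=\Delta x_n$. By data processing,

$$\mathbb E_P[\mathcal W^\alpha]\ge\int f_Q^\alpha f_P^{-\lambda}\ge e^{\Delta^2J/2-o(\Delta^2)}.$$

The left side does not depend on $\Delta$, so it is infinite. ∎

*Proof of Proposition 1.* Work on one coordinate axis. Take $\bar y_0=0$, and define recursively $x_k=\operatorname{sign}(u_k)$ and $g_k=-\lambda x_k$, with $\operatorname{sign}(0)=1$. This path always moves away from the atom that the sampler has just selected. We have

$$I_P=s_0+\alpha^2(s_n-s_0),\qquad I_Q=s_0+(1+\lambda^2)(s_n-s_0)-2|u_n|,$$

and so

$$J=\alpha(\alpha-2)(s_n-s_0)+2\alpha|u_n|-s_0 .$$

If $\alpha\ge2+1/(r-1)$, then $n=N$ gives $J>0$. If $\alpha=2$, then $|u_{k+1}-u_k|=h_k$, so some $n$ has $2|u_n|\ge\max_kh_k\ge s_0(r-1)/N$. This gives $J>0$ when $N<2(r-1)$. In both cases Lemma 3 applies. ∎

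### 3.3 Completing the Proof

We now construct a configuration with $J=\alpha\tau_0-s_0$. By Lemma 3, this proves Theorem 1(b).

Use the sequences (4), and let $\beta_k=\nu_k/(\nu_k-\lambda h_k)\in(1,2]$. Then

$$\tau_k=\nu_k\beta_k,\qquad \lambda h_k\beta_k=\nu_k(\beta_k-1). \tag{10}$$

Let $n$ be the least index with $\beta_{n-1}=2$. It exists because $\beta_{N-1}=2$. For $k<n-1$ we have $\nu_k>2\lambda h_k$, and hence $\tau_{k+1}=\nu_k+h_k$. Define radii by

$$\rho_0=1,\qquad\rho_{k+1}^2=\rho_k^2\big(1-(\beta_k-1)^2\big)=\rho_k^2\beta_k(2-\beta_k).$$

They are nonincreasing, and $\rho_n=0$. Take orthonormal vectors $e_0,\dots,e_{n-1}$, set $\bar y_0=v_0=0$, and for $k<n$ put

$$x_k=v_k-\rho_ke_k,\qquad v_{k+1}=x_k+\beta_k\rho_ke_k,\qquad g_k=x_k+\alpha\beta_k\rho_ke_k .$$

Finally, put $x_n=v_n$.

**The nearest point condition.** For $j>k$, the vector $x_j-v_{k+1}$ is orthogonal to $e_k$, while $v_{k+1}-v_k=(\beta_k-1)\rho_ke_k$. Downward induction on $k$ gives $|x_j-v_k|=\rho_k$ for all $j\ge k$. In particular, every atom is at distance one from $\bar y_0$. Since $g_k-v_{k+1}=\lambda\beta_k\rho_ke_k$, we also get

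$$|g_k-x_j|^2=\lambda^2\beta_k^2\rho_k^2+\rho_{k+1}^2\qquad(j>k). \tag{11}$$

No other atom is closer to $g_k$:

- For $j=k$, the squared distance is $\alpha^2\beta_k^2\rho_k^2\ge\lambda^2\beta_k^2\rho_k^2+\rho_k^2$.
- For $j<k$, the $e_k$-coordinate of $g_k-x_j$ is $(\alpha\beta_k-1)\rho_k\ge\lambda\beta_k\rho_k$, and its $e_j$-coordinate is $\beta_j\rho_j\ge\rho_{k+1}$.

Thus $x_k$ minimizes, over $x\in\mathcal X$, every term of $s_0|\bar y_0-x|^2+\sum_{i<k}h_i|g_i-x|^2$. This sum equals $s_k|\bar y_k-x|^2$ plus a constant, so $x_k$ is a nearest atom to $\bar y_k$.

**The value of $J$.** By (11) and $\lambda\alpha^2-\alpha\lambda^2=\alpha\lambda$,

$$J=-s_0+\alpha\sum_{k<n}h_k\big(\lambda\beta_k^2\rho_k^2-\rho_{k+1}^2\big).$$

By (10), $\lambda h_k\beta_k^2\rho_k^2=\nu_k\beta_k(\beta_k-1)\rho_k^2=\tau_k\rho_k^2-\nu_k\rho_{k+1}^2$. The $k$-th summand is therefore

$$\tau_k\rho_k^2-(\nu_k+h_k)\rho_{k+1}^2=\tau_k\rho_k^2-\tau_{k+1}\rho_{k+1}^2,$$

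where for $k=n-1$ we used $\rho_n=0$. The sum telescopes to $\tau_0$, so $J=\alpha\tau_0-s_0$. ∎

## 4 Proof of Theorem 2

In this section all expectations and norms are under $Q$. Note that $\kappa\le\eta$, so we may assume $\kappa\le1/9$. In particular, $h_k\le2\kappa s_k$. Write $\bar a_s=a_k$ for $s\in[s_k,s_{k+1})$, and let $b_s$ be the drift of $\hat P$. With integrals over $[s_0,s_N]$, put

$$\mathcal E=\int|a_s-\bar a_s|^2\,\mathrm ds,\qquad \mathcal R=\int|b_s-\bar a_s|^2\,\mathrm ds .$$

The log-weights $\Lambda=\log(\mathrm dQ/\mathrm dP)$ and $\hat\Lambda=\log(\mathrm dQ/\mathrm d\hat P)$ are

$$\Lambda=\int(a_s-\bar a_s)\cdot\mathrm dW'_s+\tfrac12\mathcal E,\qquad \hat\Lambda=\int(a_s-b_s)\cdot\mathrm dW'_s+\tfrac12\int|a_s-b_s|^2\,\mathrm ds .$$

We will expand $e^{\lambda\hat\Lambda}$ in a power series. A conditional form of the argument of Benton et al. controls the terms of degree up to a constant times $1/\kappa$, and (6) controls the rest.

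### 4.1 Comparing the Samplers

**Lemma 4.** *We have $\|\mathcal R\|_{\psi_1}\lesssim\eta$. Moreover, if $|p|\ge1$ and $p^2\eta\le c$, then $\mathbb E[e^{p(\hat\Lambda-\Lambda)}]\le2e^{dL}$.*

*Proof.* For DDPM the first claim is Assumption 1. For the exponential integrator, (2) gives

$$b_s-a_k=(y_s-y_k)-(1-\omega_s)(a_k-y_k)+\omega_s(\hat a_k-a_k).$$

Here $y_s-y_k\sim\mathcal N(0,(s_k^{-1}-s^{-1})I)$, so $\||y_s-y_k|^2\|_{\psi_1}\lesssim\kappa d/s_k$. By Jensen's inequality, $\||a_k-y_k|^2\|_{\psi_1}\le\||\xi-y_k|^2\|_{\psi_1}\lesssim d/s_k$. The first claim follows from the triangle inequality, since $0\le1-\omega_s\le\kappa$ and $\sum_kh_k/s_k\le2L$.

Let $\mathcal M=\Lambda-\mathcal E/2$, which is the terminal value of a martingale with total quadratic variation $\mathcal E$. For $\theta\in(0,1)$, the product of $e^{\theta\Lambda}$ and $e^{-\theta\mathcal M-\theta^2\mathcal E/2}$ is $e^{\theta(1-\theta)\mathcal E/2}$. The second factor has mean at most one, so Cauchy–Schwarz gives

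$$\mathbb E\big[e^{\theta(1-\theta)\mathcal E/4}\big]\le\mathbb E\big[e^{\theta\Lambda}\big]^{1/2}. \tag{12}$$

With $\theta=1/2$, (6) gives $\mathbb E[e^{\mathcal E/16}]\le e^{4dL}$.

Now let $\mathcal M'=\int(b_s-\bar a_s)\cdot\mathrm dW'_s$. Then

$$p(\hat\Lambda-\Lambda)\le-p\mathcal M'+|p|\sqrt{\mathcal R\mathcal E}+\tfrac12|p|\mathcal R\le(-p\mathcal M'-p^2\mathcal R)+18p^2\mathcal R+\mathcal E/64 .$$

Hölder's inequality with exponents $2,4,4$ bounds $\mathbb E[e^{p(\hat\Lambda-\Lambda)}]$ by $\mathbb E[e^{72p^2\mathcal R}]^{1/4}\,\mathbb E[e^{\mathcal E/16}]^{1/4}\le2e^{dL}$. ∎

### 4.2 Bounding the Moments of the Discretization Error

**Lemma 5.** *For every integer $m\ge2$, we have $\|\mathcal E\|_m\lesssim\kappa m(dL+m)$.*

*Proof.* Let $\chi=\sup_{s\in[s_0,s_N]}|W_s|^2/s=\sup_ss|\xi-y_s|^2$, and let $\chi^*=\sup_s\mathbb E[\chi\mid\mathcal F_s]$. Doob's inequality on dyadic time intervals gives $\mathbb E[\chi]\lesssim dL$. Also, $\sqrt\chi$ is the supremum of a centred Gaussian process with unit variances. Gaussian concentration and Doob's inequality therefore give

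$$\|\chi^*\|_m\le2\|\chi\|_m\lesssim dL+m .$$

Let $\mathcal E_k$ be the contribution of step $k$ to $\mathcal E$. For $s\ge s_k$ we have $|a_s-y_k|^2\le\mathbb E[|\xi-y_k|^2\mid\mathcal F_s]\le\chi^*/s_k$, so $\mathcal E_k\le8\kappa\chi^*$. In particular, $\mathcal E$ has all moments. Similarly, $s_k\operatorname{Tr}A_k\le\chi^*$.

Fix $k$, and for $j\ge k$ let $V_j=\mathbb E[\operatorname{Tr}A_j\mid\mathcal F_k]$. By the law of total variance, $V_j$ is nonincreasing and $\mathbb E[\mathcal E_j\mid\mathcal F_k]\le h_j(V_j-V_{j+1})$. Comparison with the estimator $(U_j-U_k)/(s_j-s_k)$ of $\xi$ gives $V_j\le d/(s_j-s_k)$. Summing by parts,

$$\sum_{j\ge k}\mathbb E[\mathcal E_j\mid\mathcal F_k]\le2\kappa\Big(s_kV_k+\sum_{j>k}h_{j-1}V_j\Big)\le4\kappa(\chi^*+dL).$$

In the last step we used $V_j\le V_k$ when $s_j\le2s_k$, and $V_j\le2d/s_j$ otherwise. Consequently, for every $k$,

$$\mathbb E\Big[\sum_{j\ge k}\mathcal E_j\ \Big|\ \mathcal F_{k+1}\Big]\le\Xi:=12\kappa\chi^*+4\kappa dL .$$

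We conclude with an argument of Garsia (1973). Let $S_k=\mathcal E_0+\dots+\mathcal E_k$ and $S_{-1}=0$. Then

$$\mathcal E^m\le m\sum_k\mathcal E_kS_k^{m-1}=m\sum_k\big(S_k^{m-1}-S_{k-1}^{m-1}\big)\sum_{j\ge k}\mathcal E_j .$$

Conditioning the $k$-th term on $\mathcal F_{k+1}$ gives $\mathbb E[\mathcal E^m]\le m\,\mathbb E[\Xi\,\mathcal E^{m-1}]$. By Hölder's inequality, $\|\mathcal E\|_m\le m\|\Xi\|_m$. ∎

**Lemma 6.** *There is a universal $c_1>0$ with the following property. If $1/2\le\lambda<\lambda'$ and $\lambda^2\eta\le c_1$, then every random variable $\Gamma\le\hat\Lambda$ satisfies*

$$\mathbb E[e^{\lambda\Gamma}]\le1+C\lambda^2\eta+(\lambda/\lambda')^{c_1/(\lambda^2\kappa)}\,\mathbb E[e^{\lambda'\Gamma}].$$

*Proof.* Let $m_1=\lfloor c_1/(\lambda^2\kappa)\rfloor+1\ge2$. For $2\le m\le m_1$ we have $\lambda^2(\eta+\kappa m)\le3c_1$, so $\eta+\kappa m\le1$ when $c_1$ is small. Lemmas 4 and 5 give

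$$\Big\|\int|a_s-b_s|^2\,\mathrm ds\Big\|_m\le2\|\mathcal E\|_m+2\|\mathcal R\|_m\lesssim m(\eta+\kappa m).$$

Hence $\mathbb E[\hat\Lambda]\lesssim\eta$. A continuous martingale $\mathcal M$ started at zero satisfies $\|\mathcal M_t\|_m\lesssim\sqrt m\,\|\langle\mathcal M\rangle_t^{1/2}\|_m$ for $m\ge2$ (Carlen & Krée, 1991). Therefore $\|\hat\Lambda\|_m\lesssim m\sqrt{\eta+\kappa m}$. Using $m!\ge(m/e)^m$ and taking $c_1$ small,

$$\sum_{m=2}^{m_1}\frac{\mathbb E|\lambda\hat\Lambda|^m}{m!}\le\sum_{m=2}^{m_1}\big(C\lambda^2(\eta+\kappa m)\big)^{m/2}\lesssim\sum_{m\ge2}\lambda^2(\eta+\kappa m)2^{-m}\lesssim\lambda^2\eta .$$

Define $F(x)=e^x$ for $x\le0$ and $F(x)=\sum_{m=0}^{m_1}x^m/m!$ for $x>0$. This function is increasing, and $F(x)\le1+x+\sum_{m=2}^{m_1}|x|^m/m!$. Thus

$$\mathbb E[F(\lambda\Gamma)]\le\mathbb E[F(\lambda\hat\Lambda)]\le1+C\lambda^2\eta .$$

Finally, comparing power series gives $e^{\lambda x}-F(\lambda x)\le(\lambda/\lambda')^{m_1}e^{\lambda'x}$ for all $x$. ∎

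### 4.3 Completing the Proof

For part (a), monotonicity in $\alpha$ lets us assume $\gamma:=2-\alpha\le1/2$. Then $\lambda=1-\gamma$. Put $\lambda'=1-2\gamma/3$ and $\lambda''=1-\gamma/3$, and define $p\in[1,3/\gamma]$ by $1/p=1/\lambda'-1/\lambda''$. Since $\eta\le c\gamma^2$, we may apply (6) at order $1+\lambda''$ and Lemma 4 with this $p$. Hölder's inequality gives

$$\mathbb E[e^{\lambda'\hat\Lambda}]\le\mathbb E[e^{\lambda''\Lambda}]^{\lambda'/\lambda''}\ \mathbb E[e^{p(\hat\Lambda-\Lambda)}]^{\lambda'/p}\le e^{13dL/\gamma}.$$

Now apply Lemma 6 with $\Gamma=\hat\Lambda$. As $\lambda/\lambda'\le1-\gamma/3$,

$$\mathbb E[e^{\lambda\hat\Lambda}]\le1+C\eta+\exp\Big\{-\frac{c_1\gamma}{3\kappa}+\frac{13dL}\gamma\Big\}.$$

Because $\kappa dL\le c\gamma^2$, the last term is at most $e^{-c_1\gamma/(6\kappa)}\le e^{-c_1/(6\sqrt\kappa)}\lesssim\kappa$. Taking logarithms proves (a).

For part (b), put $\lambda'=\alpha/2<\lambda$. Proposition 1 at order $1+\lambda'$ gives $\mathbb E[e^{\lambda'\Lambda}]=\infty$. Define $p\in[1,6/(\alpha-2)]$ by $1/p=1/\lambda'-1/\lambda$. Then

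$$\mathbb E[e^{\lambda'\Lambda}]\le\mathbb E[e^{\lambda\hat\Lambda}]^{\lambda'/\lambda}\ \mathbb E[e^{-p(\hat\Lambda-\Lambda)}]^{\lambda'/p}.$$

The last factor is finite by Lemma 4, so $\mathbb E[e^{\lambda\hat\Lambda}]=\infty$. ∎

## 5 Discussion

The bound of Benton et al. is proved in expectation, but with exact scores it extends to all moments of the weight of order below two. The obstruction at two comes from paths that stay near a tie between data points and repeatedly move away from the one that the sampler has selected. These paths are very rare, and Theorem 4 shows that a small Gaussian component is enough to cover them.

Our lower bounds concern path measures, and so apply to importance weights and to proofs that combine Girsanov's theorem with data processing. They do not imply that the output law has infinite Rényi divergence.

Three questions remain. First, the example for Theorem 1(b) uses up to $N$ dimensions. In a fixed dimension, with $N<2(r-1)$, we have only placed the worst-case critical order in $[\alpha_*,2]$. Second, for the exponential integrator we locate the threshold at two on fine grids but do not decide the endpoint $\alpha=2$. Third, Theorems 2 and 3 leave logarithmic factors undetermined in the number of steps at which the Rényi divergence becomes small.

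## References

- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- E. Carlen, P. Krée. $L^p$ estimates on iterated stochastic integrals. *Annals of Probability*, 1991.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026b.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
- S. Chewi, M. A. Erdogdu, M. Li, R. Shen, M. S. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. COLT, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.
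- A. Ganesh, K. Talwar. Faster differentially private samplers via Rényi divergence analysis of discretized Langevin MCMC. NeurIPS, 2020.
- Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
- A. M. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.
- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
- N. Jain, T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306, 2025.
- G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. ICLR, 2025.
- R. S. Liptser, A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 1977.
- W. Liu, S. Mazuelas, G. Yu, R. Liao, L. Wang, Y. Shen. Convergence of denoising diffusion probabilistic models: a Rényi divergence perspective. arXiv:2610.24984, 2026.
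- A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- G. Reeves, H. D. Pfister. Information-theoretic proofs for diffusion sampling. ISIT, 2025.
- S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
- Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
- F. Vargas, W. Grathwohl, A. Doucet. Denoising diffusion samplers. ICLR, 2023.
- M. J. Wainwright. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- F. Zhang, L. I. Midgley, J. M. Hernández-Lobato. Efficient and unbiased sampling from Boltzmann distributions via variance-tuned diffusion models. arXiv preprint, 2025.
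- Q. Zhang, Y. Chen. Path integral sampler: a stochastic control approach for sampling. ICLR, 2022.

## A Proof of Corollary 1

**(a)** Let $1<\alpha\le2/(1+\sqrt\kappa)$, $\theta=(2-\alpha)/\alpha$ and $\kappa_k=h_k/s_{k+1}$. Then $\kappa_k\le\theta^2$ and $1-\alpha\theta=\lambda$. Take $\tau_k=\theta s_k$ and $\nu_k=\theta s_{k+1}-h_k$. We have $\nu_k-\lambda h_k=s_{k+1}(\theta-\alpha\kappa_k)>0$, and

$$\frac{\tau_k(\nu_k-\lambda h_k)-\nu_k^2}{s_{k+1}^2}=\theta(1-\kappa_k)(\theta-\alpha\kappa_k)-(\theta-\kappa_k)^2=\lambda\kappa_k(\theta^2-\kappa_k)\ge0 .$$

So Lemma 2 applies and gives

$$\mathbb E_P[\mathcal W^\alpha]\le\lambda^{-d/2}\prod_k(1-\alpha\kappa_k/\theta)^{-d/2}.$$

By Theorem 1(b), $\alpha\le\alpha_*$. If $\alpha\ge3/2$, then $\lambda\ge1/2$ and $\alpha\kappa_k/\theta\le\alpha\theta\le1/2$. The logarithm of the bound is then at most $\frac d2\log2+\frac{d\alpha}\theta\log r$, which gives (6).

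**(b)** On this grid, (4) gives $\tau_k/s_k=f(\tau_{k+1}/s_{k+1})$, where

$$f(\theta)=\frac{\nu^2}{(1-\kappa)(\nu-\lambda\kappa)},\qquad\nu=\max\{\theta-\kappa,2\lambda\kappa\}.$$

The function $f$ is positive, continuous and nondecreasing. Its iterates from zero therefore increase either to a fixed point $\theta>0$ or to infinity. At a fixed point there are two cases:

- If $\nu=\theta-\kappa$, the equation $f(\theta)=\theta$ becomes $\alpha(1-\kappa)=2-\theta-\kappa/\theta\le2(1-\sqrt\kappa)$.
- If $\nu=2\lambda\kappa$, then $4\lambda\kappa/(1-\kappa)=\theta\le(2\lambda+1)\kappa$. This gives $\lambda\le\frac{1-\kappa}{2(1+\kappa)}\le\frac{1-\sqrt\kappa}{1+\sqrt\kappa}$.

In both cases $\alpha\le2/(1+\sqrt\kappa)$. For any larger $\alpha$ we thus have $\tau_0/s_0\to\infty$, so $\alpha>\alpha_*$ for all large $N$.

**(c)** Let $\lambda=1$. If $\tau_{k+1}\le3h_k$, then $\tau_k=4h_k$. Otherwise $\tau_k=\tau_{k+1}+h_k^2/(\tau_{k+1}-2h_k)$. In both cases $2h_k^2\le\tau_k^2-\tau_{k+1}^2\le16h_k^2$. Summing and comparing $2\tau_0$ with $s_0$ gives the two criteria. The step count follows because the minimum of $\sum_kh_k^2$ over grids is $s_0^2(r-1)^2/N$. ∎

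## B Proof of Corollary 2

Starting from $\pi_d$ adds $\log(q_T/\pi_d)(Y_0)$ to $\hat\Lambda$. Let $\alpha'=(2+\alpha)/2$ and $p=2/(2-\alpha)\ge2$, so that $1/(\alpha'-1)+1/p\le1/\lambda$. Data processing and Hölder's inequality give

$$D_\alpha(q_\delta\|p_{t_N})\le D_{\alpha'}(Q\|\hat P)+D_{1+p}(q_T\|\pi_d).$$

Since $\eta\le2\varepsilon^2$, the first term is $O(\varepsilon^2)$ by Theorem 2.

For the second, let $\sigma_T^2=1-e^{-2T}$. The density of $\mathcal N(e^{-T}x,\sigma_T^2I)$ is at most $\sigma_T^{-d}$ times that of $\mathcal N(e^{-T}x,I)$. By convexity,

$$\int q_T^{1+p}\pi_d^{-p}\le\sigma_T^{-d(1+p)}\,\mathbb E\big[\exp\{p^2e^{-2T}|\xi|^2\}\big].$$

Our choice of $T$ gives $p^2Me^{-2T}\le1$. Hence $D_{1+p}(q_T\|\pi_d)\lesssim(d+pM)e^{-2T}\lesssim\varepsilon^2$. ∎

## C Proof of Theorem 3

We mix a Gaussian with a random codebook. At a probability cost that is polynomial per step, a different codeword dominates the posterior at each of many grid times.

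**The data.** Let $R$ be the law of $U$ when $\xi\sim\pi_d$. Its posteriors are $\bar\mu_k=\mathcal N(v_k,\varsigma_k^2I)$, with $\varsigma_k^2=1/(1+s_k)$ and $v_k=\varsigma_k^2U_k$. Put

$$\ell_k=\frac{\mathrm d\bar\mu_k}{\mathrm d\pi_d},\qquad \phi_k(x)=\frac{|x-v_k|}{\varsigma_k\sqrt d}.$$

Let $n=\lceil e^{3dL}\rceil$, $H=\sum_{i\le n}1/i\le5dL$ and $K=200dNL$. Draw $w_1,\dots,w_n$ independently from $\pi_d$, and set

$$p_{\rm data}=\frac12\pi_d+\frac1{2H}\sum_{i\le n}\frac{\delta_{w_i}}i,\qquad\text{so that}\qquad \mu_k\propto H\bar\mu_k+\sum_{i\le n}\frac{\ell_k(w_i)}i\,\delta_{w_i}.$$

Let $\mathcal K$ be the set of $k<N$ with $s_k\ge1$ and $h_k/s_k\ge C_1(\log K)/d$, where $C_1$ is a large universal constant. Since $s_0\le1$ and $s_{k+1}\le2s_k$,

$$S:=\frac d{162}\sum_{k\in\mathcal K}\frac{h_k}{s_k}\ge\frac{d\log(s_N/2)-C_1N\log K}{162}. \tag{13}$$

If $\mathcal K$ is empty, the theorem is trivial. Otherwise $d\ge C_1\log K$.

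**A typical event.** Draw $U\sim R$ and then, conditionally independently, $x_k\sim\bar\mu_k$ for $k\in\mathcal K$. Let $\mathcal T$ be the event that, for all $k\in\mathcal K$ and $j\in\mathcal K\setminus\{k\}$,

$$K^2\le\ell_k(x_k)\le n,\qquad\phi_k(x_k)\ge\tfrac12,\qquad\ell_j(x_k)\big(1+\phi_j(x_k)\big)\le\ell_k(x_k)/K .$$

We claim that $\mathbb P(\mathcal T)\ge1/2$. Since $v_j-v_k\sim\mathcal N(0,|\varsigma_j^2-\varsigma_k^2|I)$, the formula for the Hellinger affinity of two Gaussians gives

$$\mathbb E\sqrt{\frac{\ell_j(x_k)}{\ell_k(x_k)}}\le\mathbb E\exp\Big\{-\frac{|v_j-v_k|^2}{4(\varsigma_j^2+\varsigma_k^2)}\Big\}=\Big(1+\frac{|\varsigma_j^2-\varsigma_k^2|}{2(\varsigma_j^2+\varsigma_k^2)}\Big)^{-d/2}\le K^{-C_1/48}.$$

The last step uses that the fraction is at least $h_i/(12s_i)$ for $i=\min\{j,k\}$. Also $\int(1+\phi_j)^2\,\mathrm d\bar\mu_j\le4$, so Hölder's inequality gives

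$$\mathbb E\Big[\Big(\frac{\ell_j(x_k)(1+\phi_j(x_k))}{\ell_k(x_k)}\Big)^{2/3}\Big]\le4^{1/3}K^{-C_1/72}.$$

The same affinity computation with $\pi_d$ in place of $\bar\mu_j$ gives $\mathbb E[\ell_k(x_k)^{-1/2}]\le e^{-cd}$. Finally, $\ell_k(x)\le e^{dL/2+|x|^2/2}$, and both $|x_k|^2$ and $d\,\phi_k(x_k)^2$ are chi-squared with $d$ degrees of freedom. For large $C_1$, Markov's inequality and chi-squared tail bounds show that each inequality defining $\mathcal T$ fails with probability at most $K^{-2}$. A union bound proves the claim.

**Dominant codewords.** Now let $U\sim R$ be independent of the codebook. For distinct indices $(i_k)_{k\in\mathcal K}$, consider the event on which:

1. $\mathcal T$ holds with $x_k=w_{i_k}$;
2. $K\le\ell_k(w_{i_k})/i_k\le2K$ for every $k\in\mathcal K$;
3. for every $k\in\mathcal K$, the sum of $\ell_k(w_i)(1+\phi_k(w_i))/i$ over the unselected indices is at most $4NH$.

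Given $U$ and the selected codewords, each sum in condition 3 has mean at most $2H$. That condition therefore has conditional probability at least $1/2$.

On this event, each other selected codeword contributes at most $2$ to the analogous sum at time $k$. The Gaussian component has weight $H$ and mean $v_k$, and $H+4NH+2N\le K/4$. Therefore $w_{i_k}$ carries most of the mass of $\mu_k$, and

$$\frac{|a_k-v_k|}{\varsigma_k\sqrt d}\ge\frac{K/2-K/4}{2K+K/4}=\frac19 .$$

As $\varsigma_k^2\ge1/(2s_k)$ for $k\in\mathcal K$, it follows that $\sum_kh_k|a_k-v_k|^2\ge S$.

The events for different tuples are disjoint, since $i_k$ indexes the dominant atom. For a given $(U,(x_k))\in\mathcal T$, at least $\prod_k\ell_k(x_k)/(4K)$ tuples of distinct indices satisfy condition 2. Sum over tuples and use $\ell_k\,\mathrm d\pi_d=\mathrm d\bar\mu_k$. The union of the events then has probability at least $\frac12(4K)^{-N}\mathbb P(\mathcal T)$. We may thus fix a codebook for which

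$$R\Big(\sum_kh_k|a_k-v_k|^2\ge S\Big)\ge\tfrac14(4K)^{-N}=:4e^{-u}. \tag{14}$$

**The weight on this event.** Let $\bar P$ be the DDPM law for the data $\pi_d$. Put $z_k=a_k-v_k$ and $\bar\zeta_k=U_{k+1}-U_k-h_kv_k$. Since $Q\ge R/2$,

$$\log\mathcal W\ge-\log2+\log\frac{\mathrm dR}{\mathrm d\bar P}-\log\frac{\mathrm dQ}{\mathrm dR}\Big|_{\mathcal F_0}+\sum_k\Big(\frac{h_k}2|z_k|^2-z_k\cdot\bar\zeta_k\Big).$$

Under $R$, given $\mathcal F_k$, the vector $\bar\zeta_k$ is centred Gaussian with covariance $h_k(1+h_k\varsigma_k^2)I\preceq2h_kI$. Hence the three variables

$$\frac{\mathrm d\bar P}{\mathrm dR},\qquad\frac{\mathrm dQ}{\mathrm dR}\Big|_{\mathcal F_0},\qquad\exp\Big\{\sum_k\Big(\frac{z_k\cdot\bar\zeta_k}4-\frac{h_k|z_k|^2}{16}\Big)\Big\}$$

have $R$-mean at most one, and each exceeds $e^u$ with probability at most $e^{-u}$. By (14), $\log\mathcal W\ge S/4-6u-1$ on an event of $R$-probability at least $e^{-u}$. This event has $Q$-probability at least $e^{-u}/2$, so

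$$D_\alpha(Q\|P)\ge S/4-6u-1-(u+1)/\lambda .$$

The theorem follows from (13) and $u\lesssim N\log K$. ∎

## D Proof of Theorem 4

Let $\tau=s_0/(4\lambda)$ and $h=s_N-s_0$, and define

$$f(x)=\exp\Big\{x\cdot(U_N-U_0)-\frac h2|x|^2-\frac\tau2|x-y_0|^2\Big\}.$$

Given $U_0$, take densities with respect to driftless Brownian motion. The density of $Q$ is $\int f(x)e^{\tau|x-y_0|^2/2}\mu_0(\mathrm dx)\le e^{G_0(\tau,y_0)}\max f$. The density of $P^\circ$ is a Gaussian integral, equal to $(1+h/\tau)^{-d/2}\max f$. Hence

$$\frac{\mathrm dQ}{\mathrm dP^\circ}\le(4\lambda r)^{d/2}e^{G_0(\tau,y_0)}.$$

As in (9), $\mathbb E_Q[e^{2\lambda G_0(\tau,y_0)}]\le2^{d/2}$.

Let $\Gamma=\min\{\hat\Lambda,\ \log(\mathrm dQ/\mathrm dP^\circ)+\log(1/\kappa)\}$. The log-density of $Q$ with respect to the mixture is at most $\Gamma+2\kappa$, and

$$\log\mathbb E_Q[e^{2\lambda\Gamma}]\le2\lambda\log(1/\kappa)+\lambda d\log(4\lambda r)+d\lesssim\lambda\kappa^{-1/4}+\lambda^2dL=\frac{(\lambda^4\kappa)^{3/4}+\lambda^4\kappa dL}{\lambda^2\kappa}.$$

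The last numerator is as small as we like when $\alpha^4\eta\le c$. Lemma 6 with $\lambda'=2\lambda$ therefore gives

$$\mathbb E_Q[e^{\lambda\Gamma}]\le1+C\lambda^2\eta+e^{-c_1/(2\lambda^2\kappa)}\le1+C\lambda^2\eta .$$

The Rényi divergence is thus at most $2\kappa+C\lambda\eta\lesssim\alpha\eta$. ∎
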